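# Cluster Points of the Exponential Augmented Lagrangian Method for Multiobjective Optimization: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

This paper derives the convergence results of Tougma and Some for their exponential augmented Lagrangian algorithms from a single inequality. The data are continuously differentiable, the constraints are convex and consistent, and the tolerances tend to zero. A constraint can be violated at a cluster point only if its multiplier tends to zero along the corresponding subsequence. Every feasible cluster point is Pareto-stationary; for the projection stopping test with infeasible iterates, we keep the original hypothesis that the product of tolerance and penalty parameter is bounded. With the algorithms made precise as described below, these facts give the four original propositions in their literal form. Their broader reading, in which all cluster points of possibly infeasible iterates are feasible, is false, as a convex example in the plane shows. A positive lower bound on the multipliers restores it.

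## 1. Introduction

A constrained multiobjective problem can be approached through a sequence of penalized problems, each solved approximately by steepest descent [4] or projected gradient steps [5]. The convergence question is whether the cluster points of the approximate solutions are feasible and Pareto-stationary.

For one objective, safeguarded augmented Lagrangian methods are treated in [6], and exponential penalties in [7, 8]. Cocchi and Lapucci [2] extended the quadratic augmented Lagrangian to several objectives, and Cocchi et al. [3] gave a version that works with lists of points. Tougma and Some [1] combined this scheme with an exponential penalty. Their main result consists of Propositions 16–19 of [1], two on feasibility and two on optimality. We know of no other proof of it.

In this paper, one inequality (Lemma 6) yields both feasibility and optimality, for both algorithms and both stopping tests. Its starting point comes from [1–3]: test approximate stationarity in the direction of a feasible point, and use the convexity of the constraints. The simplification is that all the resulting penalty terms have one explicit lower bound, so active and inactive constraints need not be separated. No result of [1] is used.

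The statements of [1] admit two readings. Read literally, they concern cluster points of a method whose steps stay feasible, and limits of convergent sequences for the other method. We prove these statements. The surrounding text suggests the broader claim that every cluster point is feasible even when the iterates are not. We disprove this claim, and we prove it when the multipliers are bounded away from zero.

Section 2 fixes the definitions. Section 3 contains the algorithms, the proof, the counterexample, and a comparison with [1]. Section 4 concludes.

## 2. Preliminaries

We write $t_+=\max\{0,t\}$ and use the Euclidean norm. The problem is

$$\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\Omega:\ g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where $f_j,g_i:\mathbb R^n\to\mathbb R$ are continuously differentiable and $\Omega\subseteq\mathbb R^n$ is closed and convex. The projection $\Pi_\Omega$ satisfies

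$$(a-\Pi_\Omega a)^T(z-\Pi_\Omega a)\le 0\qquad(a\in\mathbb R^n,\ z\in\Omega).\tag{2}$$

A point $y$ *dominates* $x$ for a vector function $H$ if $H(y)\le H(x)$ componentwise and $H(y)\ne H(x)$.

**Definition 1.** A point $x^*$ is *Pareto-stationary* for (1) if $x^*\in\mathcal X$ and

$$\max_j\nabla f_j(x^*)^T(z-x^*)\ge 0\qquad\text{for all }z\in\mathcal X.\tag{3}$$

For convex objectives, this implies weak Pareto optimality, since $f_j(z)-f_j(x^*)\ge\nabla f_j(x^*)^T(z-x^*)$.

**Definition 2.** Let $H=(h_1,\dots,h_q)$ be differentiable, $x\in\Omega$, and $\varepsilon\ge0$. The *directional test* and the *projection test* are:

- **(D)** $\max_j\nabla h_j(x)^Td\ge-\varepsilon$ for all $d\in\Omega-x$ with $\|d\|\le1$.
- **(P)** $\|x-\Pi_\Omega(x-w)\|\le\varepsilon$ for some $w\in\operatorname{conv}\{\nabla h_1(x),\dots,\nabla h_q(x)\}$.

These are the criteria APSP1 and APSP2 of [1], where the two labels are interchanged between the definitions and the proofs. There, (D) is printed without the restriction $\|d\|\le1$. That version is more demanding, so it is covered. In [1, (32)–(33)], the vector $w$ is written as a "maximum" of the gradients. Test (P) allows any one of them, or any convex combination.

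## 3. Main Results

### 3.1. Algorithms

At iteration $k$, the augmented Lagrangian $L^k$ has components

$$L_j^k(x)=f_j(x)+\sum_{i=1}^m\frac{\mu_i^k}{\rho_k}\int_0^{\rho_kg_i(x)}\varphi(t)\,dt,$$

so that

$$\nabla L_j^k(x)=\nabla f_j(x)+\sum_{i=1}^m\mu_i^k\,\varphi(\rho_kg_i(x))\,\nabla g_i(x).\tag{4}$$

The Lagrangian [1, (10)] and the gradient formula [1, (11)] correspond to two different choices, respectively

$$\varphi(t)=e^{t_+}(e^{t_+}-1)\qquad\text{and}\qquad\varphi(t)=e^{t_+}-1.\tag{5}$$

We treat both. The convergence proof uses only that $\varphi$ is continuous, nondecreasing, zero on $(-\infty,0]$, and unbounded.

**Data:** $\gamma>1$, $\tau\in[0,1)$, $\rho_0>0$, bounds $M_i>0$, multipliers $\mu_i^0\in[0,M_i]$, a vector $\sigma^0$, tolerances $\varepsilon_k\ge0$, a finite nonempty list $X^0\subseteq\mathcal X$, and one of the tests (D), (P).

**For** $k=0,1,\dots$:

1. From each $x\in X^k$ that fails (D) for $L^k$ with tolerance $0$, take Armijo descent steps for $L^k$ within $\Omega$. Take at least one step, and stop at a new point that passes the chosen test with tolerance $\varepsilon_k$.
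2. Among the old and new points, discard those that are dominated for $L^k$. The remaining points form $X^{k+1}$.
3. With $G_i^k=\max_{x\in X^{k+1}}g_i(x)$, set
$$\mu_i^{k+1}=\min\{M_i,\ \mu_i^ke^{\rho_kG_i^k}\},\qquad\sigma_i^{k+1}=\mu_i^k\,\frac{e^{\rho_kG_i^k}-1}{\rho_k}.\tag{6}$$
4. Set $\rho_{k+1}=\rho_k$ if $\|\sigma^{k+1}\|\le\tau\|\sigma^k\|$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

Here $\mu^k$ is the safeguarded multiplier $\bar\mu^k$ of [1], and Step 2 is the filter whose outcome is described in [1, Proposition 14]. We read the printed condition $\gamma>0$ as $\gamma>1$, in agreement with the proofs and experiments of [1].

Algorithm 5 of [1] uses unconstrained steepest descent in Step 1. For it, $\Omega=\mathbb R^n$, and any bounds are listed among the $g_i$.

Algorithm 4 of [1] uses projected gradient steps. Its inner solver [1, Algorithm 1] takes directions in $\mathcal X-x$, so all iterates are feasible, and one may take $\Omega=\mathcal X$. The experiments of [1] project onto a possibly larger set $\Omega$ instead. The scheme above includes both versions.

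### 3.2. Convergence Analysis

**Assumption 3.** The functions $g_i$ are convex and $\mathcal X\neq\emptyset$.

**Assumption 4.** $\varepsilon_k\to0$.

These assumptions hold throughout this subsection. As in [1], the statements concern an infinite run of the algorithm. The objectives need not be convex or have bounded level sets.

**Proposition 5.** *Every point of $X^{k+1}$ passes (D) or the chosen test, for $L^k$ with tolerance $\varepsilon_k$.*

*Proof.* New points pass the chosen test by construction. Armijo steps strictly decrease every component of $L^k$, so an old point from which steps were taken is discarded. The other old points pass (D). ∎

Now fix points $x^k\in X^k$ and an infinite index set $K$ such that $x^{k+1}\to x^*$ along $K$. Then $x^*\in\Omega$. Put $M=\max_iM_i$ and

$$\lambda_i^k=\mu_i^k\,\varphi(\rho_kg_i(x^{k+1}))\ge0,$$

and let $C$ bound $\|\nabla g_i(x^{k+1})\|$ for all $i$ and all $k\in K$.

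**Lemma 6.** *Let $z\in\mathcal X$. For $k\in K$, there are numbers $A_k$ and $s_k\in[0,C\varepsilon_k]$, with $s_k=0$ if $x^{k+1}$ passes (D), such that*

$$\sum_{i=1}^m\lambda_i^k\big(g_i(x^{k+1})-s_k\big)\le A_k,\qquad \lim_{k\in K}A_k=\max_j\nabla f_j(x^*)^T(z-x^*).\tag{7}$$

*Each term of the sum is at least $-Ms_k\varphi(\rho_ks_k)$.*

*Proof.* Write $x=x^{k+1}$. If $x$ passes (D), put $y=x$ and apply (D) to $d=(z-x)/(1+\|z-x\|)$. Otherwise $x$ passes (P). In that case put $y=\Pi_\Omega(x-w)$, so that (2) gives $w^T(z-y)\ge(x-y)^T(z-y)$. In both cases $\|x-y\|\le\varepsilon_k$ and

$$\max_j\nabla L_j^k(x)^T(z-y)\ge-\varepsilon_k(1+\|z-y\|).\tag{8}$$

Let $s_k=C\|x-y\|$. By convexity and $g_i(z)\le0$,

$$\nabla g_i(x)^T(z-y)\le g_i(z)-g_i(x)+\nabla g_i(x)^T(x-y)\le-(g_i(x)-s_k).$$

Inserting (4) and this bound into (8) gives (7), with

$$A_k=\max_j\nabla f_j(x)^T(z-y)+\varepsilon_k(1+\|z-y\|).$$

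Finally, the $i$th term of the sum can be negative only if $0<g_i(x)<s_k$, and then $\lambda_i^k\le M\varphi(\rho_ks_k)$. ∎

**Proposition 7 (Feasibility).** *If $g_i(x^*)>0$, then $\mu_i^k\to0$ along $K$. Moreover, $x^*\in\mathcal X$ under any one of the following conditions:*

- **(F1)** *every $x^k$ is feasible;*
- **(F2)** *the whole sequence $\{x^k\}$ converges, and all $\mu_i^0$ are positive;*
- **(F3)** $\inf_{i,k}\mu_i^k>0$.

*Proof.* Let $g_i(x^*)=2c>0$, and apply Lemma 6 with any $z\in\mathcal X$. For large $k\in K$ we have $g_i(x^{k+1})-s_k\ge c\ge s_k$.

If $\{\rho_k\}$ is bounded, then $\|\sigma^{k+1}\|\le\tau\|\sigma^k\|$ for all large $k$. Since $e^t-1\ge t$, (6) gives $c\mu_i^k\le\sigma_i^{k+1}\to0$.

Otherwise $\rho_k\to\infty$. The $i$th term in (7) is at least $c\mu_i^k\varphi(\rho_kc)$, and every other term is at least $-Ms_k\varphi(\rho_kc)$. Hence, along $K$,

$$c\mu_i^k\le\frac{A_k}{\varphi(\rho_kc)}+mMs_k\longrightarrow0.$$

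This proves the first assertion, and with it feasibility under (F3). Under (F2), $g_i(x^*)>0$ would give $G_i^k>0$ for all large $k$. By (6), the positive sequence $\{\mu_i^k\}$ would then be eventually nondecreasing, contrary to the first assertion. Under (F1), it suffices that $\mathcal X$ is closed. ∎

**Proposition 8 (Optimality).** *Inequality (3) holds under any one of the following conditions:*

- **(O1)** *every $x^k$ is feasible;*
- **(O2)** *the chosen test is (D);*
- **(O3)** *the sequence $\{\rho_k\varepsilon_k\}$ is bounded.*

*Proof.* Let $z\in\mathcal X$. Under (O1), all $\lambda_i^k$ vanish, so $A_k\ge0$. In general, Lemma 6 gives $A_k\ge-mMs_k\varphi(\rho_ks_k)$. The right side is zero under (O2). It tends to zero under (O3), because $s_k\to0$ and $\rho_ks_k$ is bounded. Now let $k\to\infty$ in $K$. ∎

Together, the two propositions give the main theorem.

**Theorem 9.** *Under Assumptions 3 and 4, let $x^k\in X^k$ for all $k$. If one of (F1)–(F3) and one of (O1)–(O3) hold, then every cluster point of $\{x^k\}$ is feasible and Pareto-stationary for (1).*

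**Remark 10.** Except in case (F2), the only property of the multipliers used above is $0\le\mu_i^k\le M$. One can therefore enforce (F3) by starting from positive multipliers and replacing $\mu_i^{k+1}$ with $\max\{\mu_{\min},\mu_i^{k+1}\}$, where $0<\mu_{\min}\le\min_iM_i$. This is a familiar safeguard for nonquadratic penalties; compare [9].

### 3.3. A Counterexample

Conditions (F1)–(F3) cannot simply be dropped. The example below uses a convex objective whose penalized minimizers zigzag. This idea is borrowed from the ill-behaved central paths of Gilbert et al. [10]; see also Bolte and Pauwels [11].

Let $r_j=10^{j+4}$ and $W(u)=\big((|u|-\tfrac12)_+\big)^2$, and let

$$\psi(t)=\int_{-\infty}^t\min\{1,(s-2)_+\}\,ds.$$

The function $\psi$ is convex and nonnegative, with $\psi'=0$ on $(-\infty,2]$ and $\psi'=1$ on $[3,\infty)$. Define

$$f(u,v)=W(u)+\tfrac12(v-1)^2+\sum_{j\ge0}r_j^{-2}\,\psi\big(r_jv-(-1)^ju\big).$$

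Since $0\le\psi'\le1$, the series and its termwise gradient converge locally uniformly. Thus $f$ is convex, continuously differentiable, and coercive. Take

$$F=(f,f),\qquad\Omega=\mathbb R^2,\qquad g_1(u,v)=u,\qquad g_2(u,v)=v,$$

with parameters

$$\gamma=10,\quad\tau=\tfrac1{100},\quad\rho_0=r_0,\quad\mu_i^0=M_i=1,\quad\sigma_i^0=r_0^{-1},\quad\varepsilon_k=r_k^{-3},\quad X^0=\{(0,0)\}.$$

Assumptions 11–13 of [1] and Slater's condition hold.

**Proposition 11.** *For these data, either function in (5), and either test, the algorithm with steepest descent steps generates an infinite run with positive multipliers and $\rho_k\varepsilon_k\to0$. Its iterates have an infeasible cluster point.*

*Proof.* The two components of $L^k$ coincide. Hence every list is a single point, and both tests read $\|\nabla L_1^k\|\le\varepsilon_k$. For a continuously differentiable function, every cluster point of steepest descent with Armijo steps is stationary [12, Proposition 1.2.1]. Since $L_1^k$ is coercive and $\varepsilon_k>0$, Step 1 terminates. By (6), $0<\mu_i^k\le1$.

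We first show by induction that

$$\rho_k=r_k,\qquad\mu_2^k=1,\qquad\|\sigma^k\|\le30/r_k.\tag{9}$$

This holds for $k=0$. Assume it for $k$, and write $\rho=r_k$, $\mu=\mu_1^k$, and $x^{k+1}=(u,v)$. Let $S$ and $T$ be the partial derivatives of the series at this point with respect to $u$ and $v$. Then $|S|,|T|<10^{-3}$, and the test gives

$$|W'(u)+\mu\varphi(\rho u)+S|\le\rho^{-3},\qquad|v-1+\varphi(\rho v)+T|\le\rho^{-3}.\tag{10}$$

The second inequality places $v+\varphi(\rho v)$ in $(0.99,1.01)$. This expression increases with $v$, while $\varphi(0.4)<0.75$ and $\varphi(1)>1.7$. Therefore $0.4<\rho v<1$.

In the first inequality, $W'(u)$ and $\mu\varphi(\rho u)$ never have opposite signs, so each is below $0.01$ in absolute value. In particular, $|u|<1$.

It follows that $\mu_2^{k+1}=1$ and $0.4<\rho\sigma_2^{k+1}<2$. Also,

$$\rho|\sigma_1^{k+1}|=\mu|e^{\rho u}-1|\le\max\{\mu,\ \mu\varphi(\rho u)\}\le1.$$

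Thus $\tau\|\sigma^k\|\le0.3/\rho<\|\sigma^{k+1}\|<3/\rho$. So $\rho_{k+1}=10\rho$, and (9) holds for $k+1$. In particular, $\rho_k\varepsilon_k=r_k^{-2}\to0$.

Next we locate $u$. The argument $r_jv-(-1)^ju$ is below $2$ for $j\le k$ and above $3$ for $j>k$. Hence

$$S=-\sum_{j>k}(-1)^jr_j^{-2}=\frac{(-1)^k}{101\rho^2}.$$

*Case 1: $k$ is even.* By (10), $W'(u)\le\rho^{-3}-S<0$, so $u<-\tfrac12$. Consequently,

$$\mu_1^{k+1}\le e^{-r_k/2}=e^{-r_{k+1}/20}.$$

*Case 2: $k$ is odd.* Case 1 gives $\mu\le e^{-\rho/20}$, and (10) gives

$$W'(u)+\mu\varphi(\rho u)\ge\frac1{101\rho^2}-\rho^{-3}>\rho^{-3}.$$

If $u\le1/80$, then $W'(u)\le0$ and $\varphi(\rho u)\le e^{\rho/40}$. The left side would be at most $e^{-\rho/40}$, which is less than $\rho^{-3}$ for $\rho\ge10^4$. Hence $u>1/80$.

The points $x^{k+1}$ with $k$ odd are bounded, so they have a cluster point $x^*$, and $g_1(x^*)\ge1/80$. ∎

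### 3.4. Comparison with the Original Proof

The four statements of [1], read literally, are recovered as follows. Each row holds for either test.

| Statement in [1] | Content | Obtained from |
|---|---|---|
| Proposition 16 | Algorithm 4, with steps in $\mathcal X$: cluster points are feasible | Proposition 7, (F1) |
| Proposition 17 | Algorithm 5, with positive multipliers: the limit of a convergent sequence is feasible | Proposition 7, (F2) |
| Propositions 18 and 19 | Algorithm 4, with steps in $\mathcal X$: cluster points are Pareto-stationary | Theorem 9, (F1) and (O1) |

In the broader reading, Algorithm 4 projects onto a set larger than $\mathcal X$, and Proposition 19 of [1] concerns Algorithm 5, as its heading and proof indicate. Proposition 11 shows that Propositions 16, 18, and 19 of [1] are then false. Only feasibility fails. Cases (O3) and (O2) of Proposition 8 give (3) at every cluster point, under the tests and hypotheses used in the original proofs of Propositions 18 and 19, respectively. Condition (F3) restores the full conclusions.

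The original feasibility argument has two gaps. The passage from (19) to (20) in [1] divides by $\mu_i^k$, which may tend to zero. Also, after division by $e^{\rho_k}$, inequality (29) of [1] gives no contradiction when all violations are smaller than $1$. Proposition 7 keeps the multiplier in the estimate and divides by $\varphi(\rho_kc)$ instead.

The proof in [1] uses a separate estimate for each of Propositions 17, 18, and 19, and sorts the constraints by their sign at the limit. Lemma 6 replaces all three estimates, and no counterpart of [1, Lemma 15] on inactive multipliers is needed. The case of bounded penalty parameters follows the standard argument [6]. The theorems of [2, 3] do not apply here, because they concern the quadratic penalty, where the weight of a violated constraint does not vanish with its multiplier.

## 4. Conclusion

For smooth problems with consistent convex constraints and tolerances tending to zero, the analysis of the algorithms of Tougma and Some reduces to inequality (7). Dividing it by the growing penalty weight controls violated constraints, and passing to the limit gives the stationarity inequality under any of (O1)–(O3). Cluster points are feasible when the iterates are feasible, when they converge and the initial multipliers are positive, or when the multipliers stay away from zero. Without such a condition, feasibility can fail even for a convex objective and two linear constraints.
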